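\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ts}{T^{\sharp}}
\newcommand{\conv}{\operatorname{conv}}

\title{An elementary proof of near-optimal sample complexity\\
for convex tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghadermarzy, Plan and Y{\i}lmaz proved that least squares, constrained by the
atomic M-norm or by the max-qnorm, estimates a bounded low-rank tensor from a
number of noisy entries that is linear in its side length. We give a short,
self-contained proof of their theorem, for both estimators and every sampling
distribution. The main step replaces the error tensor by a random sum of
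rank-one sign tensors. Since a sign squares to one, the expected square of this
sum is a multiple of the squared error plus a constant, and the constant
disappears when sample and population averages are subtracted. Two union bounds
then do the work of symmetrization, the contraction principle and Gaussian
concentration. Cramer's rule does the work of John's theorem, and lowers the
rank factor in the M-norm bound from $r^{3(d-1)/2}$ to $r^{d-1}$.
\end{abstract}

\section{Introduction}
Tensor completion asks for an estimate of an $N\times\cdots\times N$ array of
order $d$ from noisy observations of a few of its entries. An array of rank $r$
is described by $rdN$ numbers, so one hopes for a sample size linear in $N$.
Ghadermarzy, Plan and Y{\i}lmaz \cite{GPY} showed that this is attainable. If
the entries are bounded by $\alpha$, a suitable norm of the tensor is at most
$R$, and the noise level is $\sigma$, then constrained least squares on $m$
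samples has mean squared error of order $(\alpha+\sigma)R\sqrt{dN/m}$.
Moreover, $R$ can be chosen in terms of $r$, $d$ and $\alpha$ alone.

This paper proves their main theorem again, both in its low-rank form
\cite[Theorem~1]{GPY} and in its general form \cite[Theorems~8 and~13]{GPY}.
No result from the literature is assumed. The proof has three parts.
\begin{itemize}
\item The error bound for the M-norm follows from two union bounds and the
second and fourth moments of a sum of independent signs. This is the main
simplification.
\item One decomposition, obtained from Cramer's rule, bounds both the M-norm
and the max-qnorm of a low-rank tensor.
\item The max-qnorm estimator is a special case of the M-norm result. The
comparison of norms needed for this is known; we include a short proof by
Blei's method.
\end{itemize}

\subsection{Notation and tensor norms}
Throughout, $d,N\ge2$, $[N]=\{1,\dots,N\}$, and a tensor is a real function on
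$[N]^d$. Powers of tensors and inequalities between them are entrywise. We
write $\|X\|_\infty$ for the largest absolute entry and $\|X\|_F^2$ for the sum
of the squared entries. For matrices $U_1,\dots,U_d$ with $N$ rows and a common
number of columns, in particular for vectors, put
\[
(U_1\circ\cdots\circ U_d)(i_1,\dots,i_d)=\sum_l U_1(i_1,l)\cdots U_d(i_d,l).
\]
The rank of $X$ is the least number of columns in such a factorization of $X$.
Let $\|U\|_{2,\infty}$ be the largest Euclidean norm of a row of $U$, and let
\[
T_\pm=\{s_1\circ\cdots\circ s_d:\ s_j\in\{-1,1\}^N\},\qquad |T_\pm|\le2^{dN}.
\]
The \emph{M-norm} $\|\cdot\|_M$ is the norm whose unit ball is $\conv(T_\pm)$.
The \emph{max-qnorm} is
\[
\|X\|_{\max}=\inf\Big\{\prod_{j=1}^d\|U_j\|_{2,\infty}:\
X=U_1\circ\cdots\circ U_d\Big\}.
\]
Every point of $[-1,1]^N$ is a convex combination of sign vectors, so by
multilinearity
\begin{equation}\label{rankone}
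\|u_1\circ\cdots\circ u_d\|_M\le\|u_1\|_\infty\cdots\|u_d\|_\infty
\qquad(u_j\in\mathbb{R}^N).
\end{equation}
For $0<\alpha\le R$, the two constraint sets are
\begin{align*}
K_M(\alpha,R)&=\{X:\ \|X\|_\infty\le\alpha,\ \|X\|_M\le R\},\\
K_{\max}(\alpha,R)&=\{X:\ \|X\|_\infty\le\alpha,\ \|X\|_{\max}\le R\}.
\end{align*}

\subsection{Simplified upper bound on the recovery error}
We first state the result for low-rank tensors and uniform sampling.

\begin{thm}\label{simplified}
Let $\Ts$ have rank at most $r$, where $r\ge1$, and let
$\|\Ts\|_\infty\le\alpha$. Suppose that $Y_t=\Ts(\omega_t)+\sigma\xi_t$ for
$t=1,\dots,m$, where the $\omega_t$ are uniform on $[N]^d$, the $\xi_t$ are
standard normal, and all these variables are independent. Fix
\[
R_M\ge r^{d-1}\alpha,\qquad R_{\max}\ge\sqrt{r^{d^2-d}}\,\alpha,
\]
and let $\hat T_M$ and $\hat T_{\max}$ minimize $\sum_t(X(\omega_t)-Y_t)^2$
over $K_M(\alpha,R_M)$ and $K_{\max}(\alpha,R_{\max})$, respectively. Then each
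of the bounds
\begin{align*}
N^{-d}\|\hat T_M-\Ts\|_F^2&\le19\,(\alpha+\sigma)R_M\sqrt{dN/m},\\
N^{-d}\|\hat T_{\max}-\Ts\|_F^2&\le24e^{d/2}(\alpha+\sigma)R_{\max}\sqrt{dN/m}
\end{align*}
holds with probability greater than $1-2e^{-dN}$.
\end{thm}

\begin{rem}
The choices $R_M=(r\sqrt r)^{d-1}\alpha$ and
$R_{\max}=\sqrt{r^{d^2-d}}\,\alpha$ give \cite[Theorem~1]{GPY}, including the
requirement $C<20$ on its constant. The failure probability allowed there is
$e^{-N/\ln N}+e^{-dN}$, which exceeds $2e^{-dN}$ because $d\ln N>1$.
\end{rem}

\subsection{Organization}
Section~\ref{related} reviews earlier work and the origin of our tools.
Section~\ref{norms} states two facts about the norms, and
Section~\ref{completion} states the general error bound.
Section~\ref{comparison} compares our argument with the existing ones. The
proofs are in Section~\ref{proofs}, and Section~\ref{future} mentions what
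remains open.

\section{Related work}\label{related}
\subsection{Past results}
The statistical argument in \cite{GPY} extends the analysis of max-norm matrix
completion by Cai and Zhou \cite{CZ}. Later papers sharpened the norm
estimates. Let $K_G$ denote Grothendieck's constant. Harris and Zhu \cite{HZ}
showed that $\|T\|_M\le K_G^{d-1}\|T\|_{\max}$, and that
$\|T\|_{\max}\le\sqrt{r^{d^2-d-1}}\,\|T\|_\infty$ in rank $r$. Harris, L\'opez,
Read and Zhu \cite{HLRZ} obtained
$\|T\|_M\le K_G\sqrt{r^{3d-5}}\,\|T\|_\infty$ from the theorems of John and
Grothendieck. For random samples they insert this radius into
\cite[Theorem~8]{GPY}.

Chen, Kudva, Dai, Aswani and Chen \cite{CKDAC} treat least squares over the
M-norm ball by quoting a theorem on convex aggregation. Their bound assumes
bounded observations and is quadratic in $R$. For matrices, Lee, Srinivasa,
Junge and Romberg \cite{LSJR} control the sampled quadratic form by combining
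entropy estimates from Maurey's empirical method with a version of the
Rudelson--Vershynin lemma.

\subsection{Origin of the tools}
Replacing a point of a convex hull by a random sum of its vertices is Maurey's
method \cite{Pisier}. The closest precedent for our use of it is the work of
Oliveira \cite{Oliveira}. He bounds random quadratic forms from below by
averaging a lower-tail inequality for nonnegative variables (see also
\cite{Maurer}) over Gaussian perturbations, and his transfer principle extends
lower bounds from sparse vectors to general ones. What we add in
Lemma~\ref{sampling} is that, for sign tensors, the diagonal terms cancel
exactly, and that sums of about $(R/\alpha)^2$ atoms give the required bound
for every $m$.

The choice of a largest determinant in Theorem~\ref{lowrank} is the classical
construction of an Auerbach basis; see \cite[Lemma~2.6]{FU} for Auerbach bases
in tensor products. Lemma~\ref{ball} is the multilinear Grothendieck inequality
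of Blei \cite{Blei79} and Tonge \cite{Tonge} in dual form. Its proof below is a
finite-dimensional version of Blei's argument with Riesz products
\cite{Blei79,Blei14}, and we claim no novelty for it.

\section{Max-qnorm and atomic M-norm}\label{norms}
\subsection{Comparison of the unit balls}
The following lemma is needed only for the max-qnorm estimator.

\begin{lem}\label{ball}
Every tensor satisfies $\|X\|_M\le\frac54e^{d/2}\|X\|_{\max}$.
\end{lem}

\subsection{Bounded low-rank tensors}
The rank enters only through the next statement.

\begin{thm}\label{lowrank}
A tensor of rank at most $r$ with entries in $[-1,1]$ is a sum of at most
$r^{d-1}$ tensors $u_1\circ\cdots\circ u_d$ with all $u_j\in[-1,1]^N$.
Consequently, every $T$ of rank at most $r$ satisfies
\[
\|T\|_M\le r^{d-1}\|T\|_\infty,\qquad
\|T\|_{\max}\le\sqrt{r^{d^2-d}}\,\|T\|_\infty .
\]
\end{thm}

\section{M-norm constrained tensor completion}\label{completion}
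\subsection{Observation model}
Let $\Pi=(\pi_\omega)$ be any probability distribution on $[N]^d$, and let
$\omega_1,\dots,\omega_m$ be independent with law $\Pi$. The data are
\[
Y_t=\Ts(\omega_t)+\sigma\xi_t,\qquad t=1,\dots,m,
\]
where $\sigma\ge0$ and the $\xi_t$ are independent standard normal variables,
independent of the indices. The population and sample averages of a tensor $f$
are
\[
Pf=\sum_\omega\pi_\omega f(\omega),\qquad
P_mf=\frac1m\sum_{t=1}^m f(\omega_t).
\]
Errors are measured by $\|X\|_\Pi^2=P(X^2)$, and the loss is
$\mathcal L_m(X)=\frac1m\sum_t(X(\omega_t)-Y_t)^2$.

\subsection{Constrained least squares estimation}
Here is the main theorem. It contains \cite[Theorem~8]{GPY}, with $C=19$.

\begin{thm}\label{main}
Let $0<\alpha\le R$ and $\Ts\in K_M(\alpha,R)$. With probability greater than
$1-2e^{-dN}$, every $X\in K_M(\alpha,R)$ with
$\mathcal L_m(X)\le\mathcal L_m(\Ts)$ satisfies
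\begin{equation}\label{mainbound}
\|X-\Ts\|_\Pi^2\le(8\sigma+19\alpha)\,R\,\sqrt{\frac{dN}{m}} .
\end{equation}
\end{thm}

The bound therefore applies to a minimizer of $\mathcal L_m$ over any subset of
$K_M(\alpha,R)$ that contains $\Ts$, convex or not. Lemma~\ref{ball} gives
$K_{\max}(\alpha,R)\subset K_M(\alpha,\frac54e^{d/2}R)$, so
\cite[Theorem~13]{GPY} follows at once.

\begin{cor}\label{maxcor}
Let $0<\alpha\le R$ and $\Ts\in K_{\max}(\alpha,R)$. With probability greater
than $1-2e^{-dN}$, every $X\in K_{\max}(\alpha,R)$ with
$\mathcal L_m(X)\le\mathcal L_m(\Ts)$ satisfies
\[
\|X-\Ts\|_\Pi^2\le\tfrac54e^{d/2}(8\sigma+19\alpha)\,R\,\sqrt{\frac{dN}{m}} .
\]
\end{cor}

\begin{rem}\label{variants}
The corollaries drawn in \cite{GPY} follow too. If $\pi_\omega\ge1/(\mu N^d)$
for all $\omega$, then $N^{-d}\|X-\Ts\|_F^2\le\mu\|X-\Ts\|_\Pi^2$. If the
$\xi_t$, instead of being normal, are centered with $\E e^{|\xi_t|/K}\le e$,
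and if $m\ge dN$, then Theorem~\ref{main} holds with $16K\sigma$ in place of
$8\sigma$. This is checked at the end of Section~\ref{proofmain}.
\end{rem}

\section{Comparison to past results}\label{comparison}
We keep the usual division of a least squares analysis into a noise term and a
sampling term. The table shows what each step requires.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.15\textwidth}p{0.41\textwidth}p{0.33\textwidth}}
\hline
Step & In \cite{GPY} & Here\\
\hline
Sampling & Symmetrization, the contraction principle, a union bound, and
moments of high order of a supremum & A union bound and two moments of a sum of
signs\\
Noise & Gaussian concentration and the expected maximum of Gaussians & A union
bound\\
Rank & John's theorem, two inductions, and a perturbation for degenerate
factors & Cramer's rule and one induction\\
Max-qnorm & The multilinear Grothendieck inequality (quoted), duality, and a
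quasi-triangle inequality & Lemma~\ref{ball} (proved) and an inclusion of
sets\\
\hline
\end{tabular}
\end{center}

The delicate point is the factor $\alpha R$ in the sampling term. For the error
tensor $\Delta$, the easy inequality $\|\Delta^2\|_M\le\|\Delta\|_M^2$, used
for deterministic sampling in \cite{HLRZ}, leads only to $R^2$. In \cite{GPY}
the better factor comes from the contraction principle, which would still be
needed if the moment calculation there were replaced by a standard
concentration inequality. Here it comes from the choice of the number $k$ of
summands in the identity \eqref{second}. The case $k=2$ of that identity is the
computation behind the easy inequality, and $k$ of order $(R/\alpha)^2$ gives
$\alpha R$.

The simpler argument also gives a better dependence on the rank. For fixed
$\alpha$ and $\sigma$, Theorem~\ref{simplified} reaches mean squared error
$\epsilon$ with $O(r^{2d-2}dN/\epsilon^2)$ samples. The corresponding exponent
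of $r$ is $3d-3$ in \cite{GPY} and $3d-5$ in \cite{HLRZ}. Ours matches the
latter for $d=3$ and is smaller for $d\ge4$. The minimax lower bound of
\cite{GPY} is a separate result, which we do not revisit.

\section{Proofs}\label{proofs}
\subsection{Proof of Lemma \ref{ball}}
Let $\kappa$ be the supremum of $\|U_1\circ\cdots\circ U_d\|_M$ over all
factors with $\|U_j\|_{2,\infty}\le1$ and any number $n$ of columns. It is
finite: by Cauchy--Schwarz these tensors have entries in $[-1,1]$, and $N$ and
$d$ are fixed. By homogeneity it suffices to show that
$\kappa\le\frac54e^{d/2}$.

For $u\in\mathbb R^n$ and $J\subset[n]$, write $u_J=\prod_{l\in J}u_l$. For
$\|u\|_2\le1$ and $\varepsilon\in\{-1,1\}^n$, put
\[
f_u(\varepsilon)=\operatorname{Im}\prod_{l=1}^n
\big(1+\sqrt{-1}\,u_l\varepsilon_l\big)
=\sum_{|J|\text{ odd}}(-1)^{(|J|-1)/2}\,u_J\,\varepsilon_J .
\]
Then $|f_u|\le\prod_l(1+u_l^2)^{1/2}\le\sqrt e$. The coefficients of the
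$\varepsilon_J$ with $|J|=1$ form the vector $u$. Since
$\sum_{|J|=p}u_J^2\le\|u\|_2^{2p}/p!$, the remaining coefficients form a vector
$u'$ with
\[
\|u'\|_2^2\le\frac1{3!}+\frac1{5!}+\cdots<\frac15 .
\]
Applied to each row of $U_j$, this construction gives a vector
$F_j(\varepsilon)\in[-\sqrt e,\sqrt e]^N$ and a matrix $U_j'$ with
$\|U_j'\|_{2,\infty}\le5^{-1/2}$.

Take $\varepsilon^1,\dots,\varepsilon^{d-1}$ independent and uniform on
$\{-1,1\}^n$, and let $\varepsilon^d$ be their entrywise product. Then
$\E\,\varepsilon^1_{J_1}\cdots\varepsilon^d_{J_d}
=\prod_{j<d}\E\,\varepsilon^j_{J_j}\varepsilon^j_{J_d}$
equals $1$ if $J_1=\cdots=J_d$ and $0$ otherwise. Hence
\[
U_1\circ\cdots\circ U_d
=\E\big[F_1(\varepsilon^1)\circ\cdots\circ F_d(\varepsilon^d)\big]
-U_1'\circ\cdots\circ U_d' .
\]
Taking M-norms and using \eqref{rankone}, we get
$\kappa\le e^{d/2}+5^{-d/2}\kappa\le e^{d/2}+\kappa/5$. \qed

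\subsection{Proof of Theorem \ref{lowrank}}
We use induction on the order, starting from the trivial case of order one. Let
$T\ne0$ have order $d$, rank at most $r$ and entries in $[-1,1]$. Its slices
$T_i=T(i,\cdot,\dots,\cdot)$ are linear combinations of the same $r$ rank-one
tensors. So each slice has rank at most $r$, and the slices span a space of
dimension $s\le r$.

Fix coordinates on this space, and choose slices $T_{i_1},\dots,T_{i_s}$ whose
determinant is largest in absolute value. They form a basis, so
$T_i=\sum_lv_l(i)T_{i_l}$ for every $i$. By Cramer's rule, $v_l(i)$ is a
determinant of $s$ slices divided by the largest one, so $|v_l(i)|\le1$. Apply
the induction hypothesis to each $T_{i_l}$ in
\[
T(i,\cdot,\dots,\cdot)=\sum_{l=1}^s v_l(i)\,T_{i_l}.
\]
This writes $T$ as a sum of at most $s\,r^{d-2}\le r^{d-1}$ terms of the
required form.

By \eqref{rankone}, $\|T\|_M\le r^{d-1}$. The $d$ factor matrices of this
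decomposition have at most $r^{d-1}$ columns and entries in $[-1,1]$, so
$\|T\|_{\max}\le(\sqrt{r^{d-1}})^d$. The bounds for general $T$ follow by
scaling. \qed

\subsection{Proof of Theorem \ref{main}}\label{proofmain}
Write $\eta=\sqrt{dN/m}$.

\subsubsection{The sampling term}
\begin{lem}\label{sampling}
Let $0<\beta\le1$. With probability greater than $1-e^{-dN}$, every
$D\in\conv(T_\pm)$ with $\|D\|_\infty\le\beta$ satisfies
$(P-P_m)(D^2)\le\sqrt{22}\,\beta\eta$.
\end{lem}

\begin{proof}
For a fixed tensor $f\ge0$ and $L>0$,
\begin{equation}\label{tail}
\Prob\Big\{(P-P_m)f>\sqrt{2L\,P(f^2)/m}\Big\}\le e^{-L}.
\end{equation}
Indeed, for $\lambda>0$ we have
$P(e^{-\lambda f})\le1-\lambda Pf+\lambda^2P(f^2)/2
\le e^{-\lambda Pf+\lambda^2P(f^2)/2}$.
Thus $\E e^{\lambda m(P-P_m)f}\le e^{m\lambda^2P(f^2)/2}$, and Markov's
inequality with $\lambda^2=2L/(mP(f^2))$ gives \eqref{tail}. If $P(f^2)=0$, the
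event is empty.

Put $k=1+\lceil3/\beta^2\rceil$ and $x=(k-1)\beta^2$, so that $k\ge4$ and
$3\le x\le4$. There are at most $2^{kdN}$ sums $W=A_1+\cdots+A_k$ with all
$A_j\in T_\pm$. Apply \eqref{tail} to each $f=W^2$ with $L=kdN$. Outside an
event of probability at most $(2/e)^{kdN}\le(16/e^4)^{dN}<e^{-dN}$, all these
sums satisfy
\begin{equation}\label{allW}
(P-P_m)(W^2)\le\eta\sqrt{2k\,P(W^4)} .
\end{equation}

Fix a sample for which \eqref{allW} holds, and let $D$ be as in the lemma.
Since $D\in\conv(T_\pm)$, we can draw $A_1,\dots,A_k$ independently from a
distribution on $T_\pm$ with mean $D$. In the rest of this proof, $\E$ refers
to this draw only. At each entry, $W$ is a sum of $k$ independent signs with a
common mean. Expanding and using $A_j^2=1$ gives
\begin{align}
\E W^2&=k(k-1)D^2+k,\label{second}\\
\E W^4&=k(k-1)\big[(k-2)(k-3)D^4+6(k-2)D^2+4D^2+3\big]+k.\notag
\end{align}
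The five terms of $\E W^4$ come from the index patterns $abcd$, $aabc$, $aaab$,
$aabb$ and $aaaa$. Since $|D|\le\beta$ and $(x-1)(x-4)\le0$,
\[
\E W^4\le k(k-1)(x^2+6x+4)\le11k(k-1)x=11k(k-1)^2\beta^2 .
\]
Now average \eqref{allW} over the draw. The functional $P-P_m$ vanishes on
constants, so \eqref{second} and the concavity of the square root give
\[
k(k-1)\,(P-P_m)(D^2)=\E\,(P-P_m)(W^2)
\le\eta\sqrt{2k\,P(\E W^4)}\le k(k-1)\sqrt{22}\,\beta\eta .\qedhere
\]
\end{proof}

\subsubsection{The noise term}
Let $G(X)=\frac1m\sum_t\xi_tX(\omega_t)$. For $A\in T_\pm$, conditionally on
the indices, $G(A)$ is centered normal with variance $1/m$. Hence
$\Prob\{G(A)>2\eta\}\le e^{-2m\eta^2}=e^{-2dN}$. By a union bound and the
linearity of $G$, outside an event of probability at most
$2^{dN}e^{-2dN}<e^{-dN}$,
\begin{equation}\label{noise}
G(X)\le2\eta\|X\|_M\qquad\text{for all }X.
\end{equation}

\subsubsection{Combining the two bounds}
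With probability greater than $1-2e^{-dN}$, both \eqref{noise} and the
conclusion of Lemma~\ref{sampling} with $\beta=\alpha/R$ hold. Let $X$ be as in
the theorem, and put $\Delta=X-\Ts$. Then $\|\Delta\|_M\le2R$ and
$\|\Delta\|_\infty\le2\alpha$. Expanding
$\mathcal L_m(X)\le\mathcal L_m(\Ts)$ gives
\[
P_m(\Delta^2)\le2\sigma G(\Delta)\le8\sigma R\eta .
\]
Lemma~\ref{sampling}, applied to $D=\Delta/(2R)$, gives
\[
(P-P_m)(\Delta^2)\le4\sqrt{22}\,\alpha R\eta\le19\alpha R\eta .
\]
The sum of these two inequalities is \eqref{mainbound}. \qed

\medskip
For the noise in Remark~\ref{variants}, the exponential series gives
$\E e^{\theta\xi_t/K}\le1+(e-1)\theta^2\le e^{2\theta^2}$ whenever
$|\theta|\le1$. Since $\eta\le1$, we may take $\theta=\pm\eta$, and Markov's
inequality yields
$\Prob\{G(A)>4K\eta\}\le e^{-4m\eta^2+2m\eta^2}=e^{-2dN}$. So \eqref{noise}
holds with $4K\eta$ in place of $2\eta$, and the rest of the proof is
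unchanged.

\subsection{Proof of Theorem \ref{simplified}}
By Theorem~\ref{lowrank}, $\Ts$ belongs to both $K_M(\alpha,R_M)$ and
$K_{\max}(\alpha,R_{\max})$. Hence neither estimator has a larger loss than
$\Ts$. For uniform sampling, $\|X\|_\Pi^2=N^{-d}\|X\|_F^2$. Now apply
Theorem~\ref{main} and Corollary~\ref{maxcor}, noting that
$\frac54\cdot19<24$. \qed

\section{Future directions and open problems}\label{future}
\begin{itemize}
\item We have not determined the best power of $r$ in Theorem~\ref{lowrank}.
For $d=2$, the M-norm bound can be lowered to $K_G\sqrt r\,\|T\|_\infty$
\cite{HLRZ}. Any better radius can be used directly in Theorem~\ref{main}.
\item The proof concerns the number of samples only. It gives no method for
computing either estimator; see \cite{GPY,CKDAC} for algorithms and for
evidence of hardness.
\end{itemize}

\end{document}
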